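# Gradient-Variation Online Learning under Generalized Smoothness Has a Cubic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized smoothness bounds the curvature of a loss by a link function $\ell$ of its gradient norm. Known gradient-variation regret bounds for such losses contain the largest curvature that the learner encounters, and leave this quantity uncontrolled. We ask whether regret can be bounded by the link, the diameter $D$ and the variation $V$ alone. For convex losses with interior minimizers and one gradient per round, this is possible for all $D$ and $V$ **if and only if $\int_0^\infty s^2/\ell(s)\,ds=\infty$**. For $\ell(s)=1+s^p$ on large domains, the horizon-free minimax regret is $\Theta(D^2(DV)^{p/(3-p)})$ when $1<p<3$, and $e^{\Theta(DV)}$ when $p=3$. When $p>3$, constant variation forces regret $\Theta(T^{3/2})$. We then show that a second gradient query removes the threshold: it yields $O(1+\sqrt V)$ regret for every link, without any Lipschitz bound. Finally, we obtain a trajectory-free bound for $(L_0,L_1)$-smooth losses.

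## 1 Introduction

In online convex optimization, a learner picks points $x_1,\dots,x_T$ from a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$. Each $x_t$ is chosen before the convex loss $f_t$ is known, and the goal is to keep

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x)$$

small. Slowly changing losses should be easier to learn. Chiang et al. [2012] made this precise through the *gradient variation*

$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

For $L$-smooth losses, regret $O(D\sqrt{V_T}+LD^2)$ is attainable, apart from the cost of the first round. Bounded variation therefore implies bounded regret.

Xie, Zhao and Zhou [2024] carried this theory over to *$\ell$-smooth* losses, which satisfy $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ [Li et al., 2023]. With two gradients per round, they obtain

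$$\mathrm{Reg}_T=O\big(D\sqrt{V_T}+\widehat L_{\max}D^2+\widehat G_{\max}D\big).\tag{1}$$

Here $\widehat G_{\max}$ and $\widehat L_{\max}$ are the largest gradient norm and local smoothness constant along the learner's own trajectory. They are treated as constants, by assuming unknown global bounds on them. However, gradients can drift by $\sqrt{TV_T}$, and a large gradient forces short steps, which gives it more time to grow. This leads to our question: *for which links does bounded gradient variation still imply bounded regret?*

We answer it for losses with interior minimizers. First, we bound the gradients of optimistic gradient descent in terms of $\ell$, $D$ and the variation. The bound is finite whenever $\int_0^\infty s^2/\ell(s)\,ds$ diverges. Second, we prove that no learner that observes gradients only at its decisions can pass this threshold. The lower bound also determines the rates for power links. Third, we design a two-gradient algorithm with the square-root rate for every link.

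Xie et al. ask whether one gradient per round could replace their two. For guarantees stated in the parameters of the problem, our results show that the difference between the two models can be $O(1)$ against $\Theta(T^{3/2})$.

Section 2 gives the setup and the one-gradient upper bound. Section 3 gives the lower bound and the two-gradient algorithm, and Section 4 applies the results. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Trajectory-Free Regret with One Gradient per Round

### 2.1 Problem Setup: Assumptions and Feedback

A *link* is a continuous non-decreasing function $\ell:[0,\infty)\to(0,\infty)$. Norms are Euclidean, $0\in\mathcal X$, $\Pi$ is the projection onto $\mathcal X$, and $\mathcal N(x)$ is the normal cone of $\mathcal X$ at $x$.

**Assumption 1 (generalized smoothness).** Each $f_t$ is convex and $C^2$ near $\mathcal X$, and $\|\nabla^2f_t(x)\|\le\ell(\|\nabla f_t(x)\|)$ on $\mathcal X$.

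**Assumption 2 (interior minimizers).** For each $t$ there is a point $u_t$ with $\nabla f_t(u_t)=0$ such that the ball of radius $D/4$ around $u_t$ lies in $\mathcal X$.

The points $u_t$ are unknown and may move arbitrarily. Assumption 2 takes the place of the global Lipschitz and smoothness bounds. Some such condition is needed to bound gradients at all: the losses $f_t(x)=tx/\sqrt T$ have $V_T\le1$ and final gradient $\sqrt T$ everywhere.

Put $v_1=\|\nabla f_1(0)\|$ and $v_t=\sup_{\mathcal X}\|\nabla f_t-\nabla f_{t-1}\|$ for $t\ge2$. Given $V>0$, a sequence is *admissible* if it satisfies both assumptions and $\sum_{t=1}^Tv_t^2\le V$.

With *one gradient*, the learner observes $\nabla f_t(x_t)$. With *two gradients*, it may also query $\nabla f_t$ at one more point of $\mathcal X$, where it incurs no loss. We write $\mathfrak R^{(1)}_T$ and $\mathfrak R^{(2)}_T$ for the minimax expected regret of randomized learners against fixed admissible sequences, in the worst case over $d$ and $\mathcal X$. Since $\|\nabla f_t(0)\|\le\sqrt{tV}$, always playing $0$ gives

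$$\mathrm{Reg}_T\le D\sqrt V\,T^{3/2}.\tag{2}$$

### 2.2 Algorithmic Framework

We use the single-projection form of optimistic gradient descent [Joulani et al., 2020; Malitsky and Tam, 2020]. Following Xie et al., the step size is capped by a local smoothness estimate. The algorithm needs only $\ell$ and $D$.

**Algorithm 1.** Start at $x_1=0$. In round $t$:

1. Observe $g_t=\nabla f_t(x_t)$. Set $G_t=\max_{s\le t}\|g_s\|$ and $L_t=\ell(2G_t)$.
2. Set $e_t=g_t-g_{t-1}$ and $\hat v_t=(\|e_t\|-L_{t-1}\|x_t-x_{t-1}\|)_+$, with $e_1=0$ and $\hat v_1=0$.
3. Update $x_{t+1}=\Pi[x_t-\eta_t(g_t+e_t)]$, where
$$\frac1{\eta_t}=4L_t+\frac1D\Big(8G_t+\sqrt{\textstyle\sum_{s\le t}\hat v_s^2}\Big).$$

### 2.3 Gradient Control and Regret Guarantee

A bound of the form (1) follows from standard arguments. The difficulty is to control $G_T$. Let $h_t$ be the shortest vector in $g_t+\mathcal N(x_t)$, and define

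$$E_t=\sqrt{\|h_t\|^2+3\|e_t\|^2}+\frac{f_t(x_t)-f_t(u_t)}{D}.$$

The first term controls the gradient, and the second forces the sum to decay at a quadratic rate.

**Lemma 1.** For each $t<T$ there is $E_t'\in[0,D/\eta_t]$ with

$$E_t'+\frac{\eta_t}{8D}E_t'^2\le E_t,\qquad E_{t+1}\le E_t'+3v_{t+1}.$$

Consequently, $E_{t+1}^3-E_t^3\le(81D/\eta_t+27v_{t+1})\,v_{t+1}^2$.

Thus the *cube* of the potential is driven by the *squared* variation. Define

$$\Lambda(s)=D\ell(s)+s,\qquad \Psi(g)=\int_0^g\frac{s^2}{\Lambda(s)}\,ds,\qquad C_0=6\cdot10^4 .$$

**Theorem 1.** Suppose that $\Gamma<\infty$ satisfies $\Psi(\Gamma)=C_0V$. On every admissible sequence, and for every $T$, Algorithm 1 ensures

$$\max_{t\le T}\|\nabla f_t(x_t)\|\le\Gamma/2,\qquad \mathrm{Reg}_T\le4D\Gamma+4D^2\ell(\Gamma).$$

For a constant link $L$, this recovers $O(D\sqrt V+LD^2)$. For rapidly growing links, $\Psi$ is bounded and $\Gamma$ may not exist. The next section shows that this failure is unavoidable.

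## 3 The Limits of One Gradient and the Power of Two

### 3.1 Key Challenges and Main Ideas

An $\ell$-smooth function can raise its slope from $s$ to $H$ within distance $\int_s^Hdu/\ell(u)$. A learner facing slope $s$ therefore risks hitting a steep wall if it steps much farther than this into unexplored territory. If the adversary can enforce this speed limit, it can raise the slope slowly and spend little variation.

There are three obstacles to this plan.

- **A wall cannot appear suddenly**, since that costs variation. We include it from the first round and wear away its foot as the slope rises.
- **A head-on wall makes the gradient pass through zero**, where the permitted curvature is small. We tilt it in a hidden direction.
- **The learner eventually arrives.** We turn the slope toward a fresh direction each time it doubles.

### 3.2 A Lower Bound for One-Gradient Feedback

**Theorem 2.** There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge1$ be an integer and put $r(s)=\int_s^{n^5\sqrt V}du/\ell(u)$. If

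$$r(0)\le cD\qquad\text{and}\qquad\int_0^{\sqrt{nV}}s\,r(s)\,ds\le cDV,\tag{3}$$

then $\mathfrak R_T^{(1)}\ge cD\sqrt V\,n^{3/2}$ for all $T\ge3n$. The bound holds on a ball of dimension $O(\log^2 2n)$, even if the learner observes the value and all derivatives of $f_t$ at $x_t$.

By (2), no learner is then substantially better at horizon $3n$ than one that never moves. The first condition in (3) says that the domain has room for a wall.

### 3.3 A Two-Gradient Algorithm and Its Regret Guarantee

A second query can cross a wall without paying for it. Large gradients are also informative, because they point away from the minimizer with a margin that depends only on $D\ell(1)$.

Our algorithm runs a slow gradient descent sequence $y_j$. A perceptron search finds a point $z$ from which the large gradients point away, and we play on the segment from $y_j$ to $z$. The gain from this displacement pays for the stability cost of gradient descent.

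We state the algorithm for $D=1$. Its parameters $\kappa,m,N,B,G,\mu,\eta$ are set in Appendix C.2.

**Algorithm 2.** Split time into blocks of $B$ rounds, and set $y_0=y_1=x^1=0$. In block $j$:

1. Play $x^j$ throughout and observe $g_t=\nabla f_t(x^j)$. If the block has a *probe* $(x',\theta)$, query $g_t'=\nabla f_t(x')$ in its first round and set $\hat g_t=(1-\theta)g_t+\theta g_t'$. In all other rounds set $\hat g_t=g_t$. At the end of the block, set $y_{j+1}=\Pi[y_j-\eta\sum_t\hat g_t]$.
2. Use the extra queries of the other $B-1$ rounds to prepare block $j+1$. Write $y=y_j$ and $\bar x=x^j$, and let $\bar g$ be the first $g_t$ of block $j$. Query $y$. If the answer $g$ has $\|g\|\le G$, set $x^{j+1}=\Pi[y-\mu g]$ and call block $j+1$ *flat*. Otherwise call it *steep* and continue.
3. Put $\lambda_0=\min\{1,\kappa(\|\bar x-y\|+\mu\|\bar g\|+\mu)\}$ and $\lambda_i=2^{-i}\lambda_0$. Starting from $z=0$, run $N$ trials. A trial queries $x(\lambda_i)=y+\lambda_i(z-y)$ for $i=0,\dots,m$. An answer $g$ at $x$ is *bad* if $\langle g,x-z\rangle<4\|g\|/\kappa$. The *score* of the trial is the largest norm of a bad answer, or $0$ if there is none. If a bad answer $g$ attains the score, the next trial uses $z\leftarrow\Pi[z-2g/(\kappa\|g\|)]$.
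4. Keep the trial of least score, with its point $z$ and answers $g^0,\dots,g^m$. If $\mu\|g^i\|>\lambda_i$ for some $i\ge1$, take the least such $i$, set $x^{j+1}=x(\lambda_{i-1})$, and give block $j+1$ the probe $\big(x(\lambda_i),\lambda_i/(\mu\|g^i\|)\big)$. Otherwise set $x^{j+1}=x(\lambda_m)$.

Every query is answered by the loss of the round in which it is made.

**Theorem 3.** For every link, Algorithm 2, tuned with $\ell$, $D$ and $V$, ensures on every admissible sequence that

$$\mathrm{Reg}_T\le C_\star\big(D\sqrt V+D^2\ell(C_\star)\big),$$

where $C_\star$ is bounded by a universal polynomial in $1+D\ell(1)$. Conversely, $\sup_T\mathfrak R^{(2)}_T=\Omega(D\sqrt V)$.

The growth of the link at infinity plays no role in this bound.

## 4 Applications

### 4.1 An Integral Test for Bounded Regret

**Corollary 1.** Let $J=\int_0^\infty s^2/\ell(s)\,ds$.

1. If $J=\infty$, then $\sup_T\mathfrak R_T^{(1)}<\infty$ for all $D$ and $V$.
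2. Suppose $J<\infty$ and $cD\ge\int_0^\infty ds/\ell(s)$. If $DV<J/(2C_0)$, then $\sup_T\mathfrak R_T^{(1)}<\infty$. If $DV\ge J/c$, then $\mathfrak R_T^{(1)}=\Theta(D\sqrt V\,T^{3/2})$ for all $T\ge3$.

For example, $\ell(s)=1+s^3\log^a(e+s)$ with $a\ge0$ permits bounded regret for all $D,V$ exactly when $a\le1$. When $J$ is finite, there is a critical amount of variation, of order $J/D$.

### 4.2 $(L_0,L_1)$-Smoothness and Power Links

**Corollary 2.** For $\ell(s)=L_0+L_1s$, Algorithm 1 ensures

$$\mathrm{Reg}_T=O\big(L_0D^2+(1+L_1D)^{3/2}D\sqrt V\big).$$

For $\ell(s)=1+s^p$, $V\ge1$ and $D$ above a constant depending on $p$, the rates are as follows. Implied constants may depend on $p$.

| Exponent | $\sup_T\mathfrak R^{(1)}_T$ |
|---|---|
| $p=1$ | $O(D^{5/2}\sqrt V)$, tight up to a factor $\log^{3/2}(DV)$ if $6\log(DV)\le cD$ |
| $1<p<3$ | $\Theta\big(D^2(DV)^{p/(3-p)}\big)$ |
| $p=3$ | $e^{\Theta(DV)}$ |
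| $p>3$ | $\infty$ |

For $1<p<3$ and every $T\ge3$, we have $\mathfrak R^{(1)}_T=\Theta(\min\{D^2(DV)^{p/(3-p)},\,D\sqrt V\,T^{3/2}\})$.

For each $p>1$ and fixed large $D$, the rate $\sqrt V$ is therefore attainable with two gradients and unattainable with one.

## 5 Conclusion

Under one-gradient feedback, the trajectory terms in (1) can dominate the regret, and an integral test decides whether they can be controlled. A second query restores the square-root rate for all links. Our results concern convex losses with interior minimizers. We have not determined the best dependence on $D\ell(1)$ in Theorem 3, or removed its need to know $V$.

## A Related Work

### A.1 Gradient-Variation Online Learning

The closest work is Xie et al. [2024], whose Theorem 5 gives (1). Zhao et al. [2025] achieve $O(D\sqrt{V_T}+LD^2+D\|\nabla f_1(x_1)\|)$ with one gradient and no knowledge of $L$. Zhao et al. [2026] adapt to unknown smoothness, gradient scale and comparator norm on unbounded domains. Yu and Zhao [2026] treat universal and dynamic regret under global Lipschitz and smoothness bounds.

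Each of these guarantees contains a smoothness or Lipschitz constant, even when the algorithm does not need to know it. For superlinear power links on large domains, the global constants are unbounded over admissible sequences. To our knowledge, neither bounds in terms of $(\ell,D,V)$ alone nor the cubic threshold have appeared before.

### A.2 Generalized Smoothness

Zhang et al. [2020] introduced linear links, and Li et al. [2023] introduced general ones. For a fixed objective, Li et al. bound gradients along the trajectory. Their analysis of gradient descent covers every link in the convex case and subquadratic links in the non-convex case. Theorem 1 is an online counterpart, with a different threshold. Integrals of $1/\ell$ also appear in the step sizes of Tyurin [2025].

### A.3 Sources of the Techniques

The first term of $E_t$ is a variant of the tangent-residual potential of Cai et al. [2022]. Hiding random directions is a standard device in oracle lower bounds [e.g., Woodworth and Srebro, 2016]. Step 3 of Algorithm 2 uses the perceptron argument [Novikoff, 1962]. Paying for stability by moving along a direction correlated with the gradient comes from learning with hints [Dekel et al., 2017; Bhaskara et al., 2020].

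## B Omitted Details for Section 2

Algorithm 1 satisfies $\|x_{t+1}-x_t\|\le3\eta_tG_t\le G_t/L_t$. By Lemma 4, the vector $a_t=\nabla f_t(x_{t+1})-g_t$ obeys

$$\|a_t\|^2\le L_t\langle a_t,x_{t+1}-x_t\rangle .\tag{4}$$

Since $\|e_{t+1}-a_t\|\le v_{t+1}$, it follows that $\hat v_{t+1}\le v_{t+1}$.

### B.1 Proof of Lemma 1

We drop the index $t$. We first move the iterate with the loss fixed, and then change the loss.

**Moving the iterate.** Write $p=(x_t-x_{t+1})/\eta=g+e+\nu'$ with $\nu'\in\mathcal N(x_{t+1})$, and write $h=g+\nu$ with $\nu\in\mathcal N(x_t)$. Put

$$h'=g+a+\nu'=p+a-e.$$

Monotonicity of the normal cone gives $\langle\nu'-\nu,p\rangle\le0$. Inequality (4) and $\eta L\le1/4$ give $\langle a,p\rangle\le-4\|a\|^2$. Hence

$$\begin{aligned}\|h'\|^2-\|h\|^2&=2\langle h'-h,p\rangle+2\langle h'-h,a-e\rangle-\|h'-h\|^2\\&\le-8\|a\|^2+\|a-e\|^2\le-6\|a\|^2+2\|e\|^2 .\end{aligned}$$

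Let $m=(\|h\|^2+3\|e\|^2)^{1/2}$ and $m'=(\|h'\|^2+3\|a\|^2)^{1/2}$. Then $m^2-m'^2\ge3\|a\|^2+\|e\|^2$. Also $m'\le m\le4G_t\le D/(2\eta)$, so

$$m-m'\ge\frac\eta D\big(3\|a\|^2+\|e\|^2\big).\tag{5}$$

By convexity and $\langle\nu',p\rangle\le0$,

$$f_t(x_{t+1})-f_t(x_t)\le-\eta\langle g+a,p\rangle\le-\eta\langle h',p\rangle\le-\tfrac\eta2\|h'\|^2+\eta\|a\|^2+\eta\|e\|^2.\tag{6}$$

Define $E'=m'+(f_t(x_{t+1})-f_t(u_t))/D$. Together, (5) and (6) give $E'\le E-\eta m'^2/(2D)$. Moreover,

$$f_t(x_{t+1})-f_t(u_t)\le\langle h',x_{t+1}-u_t\rangle\le Dm'.$$

Thus $E'\le2m'\le D/\eta$, and the first inequality follows.

**Changing the loss.** Passing to $f_{t+1}$ adds the same vector, of norm at most $v=v_{t+1}$, to $h'$ and to $a$. The square-root term of $E_{t+1}$ is therefore at most $m'+2v$. Since $f_{t+1}-f_t$ is $v$-Lipschitz, the optimality gap grows by at most $Dv$. Hence $E_{t+1}\le E'+3v$.

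**Cubing.** We have $E^3\ge E'^3+\frac{3\eta}{8D}E'^4$, so

$$E_{t+1}^3-E^3\le\Big(9E'^2v-\frac{3\eta}{8D}E'^4\Big)+27E'v^2+27v^3\le\Big(\frac{54D}\eta+\frac{27D}\eta+27v\Big)v^2.\qquad\square$$

### B.2 Proof of Theorem 1

**Gradient bound.** Let $M_t=\max\{2\sqrt V,E_1,\dots,E_t\}$. Since $E_1\le2v_1$, we have $M_1=2\sqrt V$. Lemma 5(a) gives $G_t\le4M_t$. Using $D/\eta_t\le4D\ell(2G_t)+8G_t+\sqrt V$ in Lemma 1, we get

$$M_{t+1}^3-M_t^3\le331\,\Lambda(8M_t)\,v_{t+1}^2 .$$

Since $\Lambda$ is non-decreasing,

$$\Psi(8M_{t+1})-\Psi(8M_t)\le\frac{512(M_{t+1}^3-M_t^3)}{3\Lambda(8M_t)}\le57000\,v_{t+1}^2 .$$

The bound $\Psi(g)\le g^2/2$ gives $\Psi(8M_1)\le128V$ and $\Gamma\ge10\sqrt V$. Summing over $t$ yields $\Psi(8M_T)\le C_0V$. Hence $2G_T\le8M_T\le\Gamma$.

**Regret bound.** For $u\in\mathcal X$, the projection step gives

$$\langle g_t+e_t,x_{t+1}-u\rangle\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2-\|x_{t+1}-x_t\|^2}{2\eta_t}.$$

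The quantity $\langle g_{t+1},x_{t+1}-u\rangle$ equals the left side plus

$$\langle e_{t+1},x_{t+1}-u\rangle-\langle e_t,x_t-u\rangle+\langle e_t,x_t-x_{t+1}\rangle .$$

The step sizes are non-increasing. Summing and applying Young's inequality to the last term,

$$\sum_{t=2}^T\langle g_t,x_t-u\rangle\le\frac{D^2}{2\eta_T}+2DG_T+\sum_{t<T}\Big(\eta_t\|e_t\|^2-\frac{\|x_{t+1}-x_t\|^2}{4\eta_t}\Big).$$

For $t\ge2$ we have $\eta_t\|e_t\|^2\le2\eta_t\hat v_t^2+\|x_t-x_{t-1}\|^2/(8\eta_{t-1})$. The last sum is therefore at most $2\sum_t\eta_t\hat v_t^2\le4D\sqrt V$. Adding the first round,

$$\mathrm{Reg}_T\le5D\sqrt V+7DG_T+2D^2\ell(2G_T)\le4D\Lambda(\Gamma).\qquad\square$$

## C Omitted Details for Section 3

### C.1 Proof of Theorem 2

Let $\mathcal X$ be the ball of radius $D/2$ around $0$, and set

$$R=\frac D{64},\quad\gamma=10^{-8}\sqrt{nV},\quad H=n^5\sqrt V\ge10^8n^4\gamma,\quad\delta=\frac R{300n},\quad\rho(s)=40\,r(s).$$

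We have $\gamma^2r(\gamma)\le2\int_0^\gamma s\,r(s)\,ds$. For small enough $c$, condition (3) therefore gives

$$\rho(0)\le R/64,\qquad n\rho(\gamma)\le R/64.\tag{7}$$

**The schedule.** Let $2^K\le n<2^{K+1}$ and $\gamma_k=2^{k-K}\gamma$. We define weights $\alpha_t\in[0,\infty)^{\{0,\dots,K\}}$ in stages. Entries not mentioned are zero.

- Stage $0$ is round $1$, with $\alpha_{1,0}=\gamma_0$.
- Stage $k\in\{1,\dots,K\}$ has $N_k=\min\{2^k,\lfloor R/(64\rho(\gamma_{k-1}))\rfloor\}\ge1$ rounds. In its $i$-th round, $\alpha_{t,k-1}=(1-i/N_k)\gamma_{k-1}$ and $\alpha_{t,k}=(i/N_k)\gamma_k$.
- Stage $K+1$ has $n$ rounds, with $\alpha_{t,K}=\gamma$.

These stages occupy $T_0\le3n$ rounds. After them, the last loss is repeated. Index $k$ is *active* on the set $I_k$ of rounds in stages $k$ and $k+1$, so at most two indices are active at once.

Write $|\alpha_t|=\sum_j\alpha_{t,j}\le\gamma$ and $\rho_t=\rho(|\alpha_t|)$. By (7) and the choice of $N_k$, the sum of $\rho_t$ over any one stage is at most $R/64$.

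Given orthonormal vectors $\xi_0,\dots,\xi_K,\xi_*$, define the *reference losses*

$$F_t(x)=-3\sum_j\alpha_{t,j}\langle\xi_j,x\rangle .$$

**Lemma 2.** Fix $k\in\{0,\dots,K\}$ and $a\in[R/32,R]$. Put $w=\xi_k+\xi_*$ and $u=5R\xi_K-10R\xi_*$. There is an admissible sequence of $C^\infty$ losses, called *instance $(k,a)$*, with the following properties for $t\le T_0$.

1. $f_t=F_t$ near every $x$ such that $\langle w,x\rangle\le\min\{R/8,\,a-\rho_t-\delta\}$ and $\langle\xi_j,x\rangle\le R/8$ for all active $j$.
2. $f_t(x)\ge-12\gamma R+3(H-\gamma)(\langle w,x\rangle-a)_+$ for all $x$.
3. $f_t(u)\le0$. In stage $K+1$, the point $u$ minimizes $f_t$ and $f_t(u)\le-9\gamma R$.

*Proof.* **Construction.** Define a continuous non-decreasing $P:\mathbb R\to[0,H]$ by $P(-\rho(s))=s$ for $s\in[0,H]$, extended by constants. On $(-\rho(0),0)$ it satisfies $P'=\ell(P)/40$. Put

$$A_\alpha(z)=\int_0^z\min\{\alpha,P(y+3R)\}\,dy,\qquad W_\alpha(z)=\int_{-\infty}^z(P(y)-\alpha)_+\,dy,$$

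$$\sigma(z)=\int_0^z\min\{1,y_+/R\}\,dy,\qquad\varphi_j(x)=-\langle\xi_j,x\rangle+\sigma(\langle w+\xi_j,x\rangle-R).$$

The functions $A_\alpha$, $W_\alpha$ and $\sigma$ are convex and non-decreasing. The function $A_\alpha$ equals $\alpha z$ for $z\ge-3R$, is constant for $z\le-4R$, and is at least $-4R\alpha$. The function $W_\alpha$ vanishes for $z\le-\rho(\alpha)$ and is at least $(H-\alpha)z_+$. Since $z-R/2\le\sigma(z)\le z_+$,

$$\langle w,x\rangle-3R/2\le\varphi_j(x)\le\max\{-\langle\xi_j,x\rangle,\ \langle w,x\rangle-R\}.\tag{8}$$

Consider the convex functions

$$f_t(x)=3\sum_jA_{\alpha_{t,j}}(\varphi_j(x))+3W_{|\alpha_t|}(\langle w,x\rangle-a).$$

Their gradients are Lipschitz on $\mathbb R^d$. We verify the claims for these functions and then smooth them.

**Values and minimizers.** Properties 1 and 2 follow directly from the facts above. Property 1 holds on neighborhoods of a uniform radius.

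By (8), $f_t$ is constant near $u_t=5R\sum_{j\text{ active}}\xi_j-10R\xi_*$. This point has norm less than $16R=D/4$, so Assumption 2 holds.

Near $u$, the $W$ term vanishes and $\varphi_j(x)=-\langle\xi_j,x\rangle$ for all $j$. Thus $f_t$ is affine near $u$, with $f_t(u)=3A_{\alpha_{t,K}}(-5R)\le-9R\alpha_{t,K}$. In stage $K+1$ we have $u=u_t$. This proves Property 3.

**Generalized smoothness.** Write $A_j'$, $W'$ and $\sigma_j'$ for the derivatives evaluated at a given $x$, and let $S=\sum_jA_j'+W'\le H$. Then

$$\tfrac13\nabla f_t=\sum_jA_j'\big[(1-\sigma_j')(-\xi_j)+\sigma_j'w\big]+W'w .$$

The vector $2\xi_*-\sum_{j\text{ active}}\xi_j$ has norm less than $3$. Its inner product with $w$, and with $-\xi_j$ for each active $j$, is at least $1$. Hence $\|\nabla f_t\|\ge S$.

Almost everywhere, $A_j''\le\ell(A_j')/40\le\ell(S)/40$. Where $W''\ne0$, we have $\langle w,x\rangle\ge a-\rho(0)>0$, so (8) gives $A_j'=\alpha_{t,j}$ for all $j$. At such points $P(\langle w,x\rangle-a)=S$, and so $W''\le\ell(S)/40$. Finally, $S/\ell(S)\le r(0)\le R/40$.

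Using $\|\nabla\varphi_j\|^2\le2$, $\|w\|^2=2$ and $\|w+\xi_j\|^2\le5$, we obtain almost everywhere

$$\|\nabla^2f_t\|\le3\Big(\frac{6\,\ell(S)}{40}+\frac{5S}R\Big)\le\frac{33}{40}\,\ell(\|\nabla f_t\|).\tag{9}$$

**Variation.** The derivatives $A_\alpha'$ and $W_\alpha'$ are $1$-Lipschitz in $\alpha$. Therefore $\|\nabla f_t-\nabla f_{t-1}\|^2\le72\|\alpha_t-\alpha_{t-1}\|_1^2$ on all of $\mathbb R^d$. Property 1 at $x=0$ gives $v_1=3\gamma_0$. We also have

$$\frac1{N_k}\le2^{-k}+\frac{128\rho(\gamma_{k-1})}R,\qquad g^2r(g)\le\frac83\int_{g/2}^gs\,r(s)\,ds .$$

For small enough $c$, these bounds and (3) give

$$\sum_tv_t^2\le9\gamma_0^2+648\sum_{k=1}^K\frac{\gamma_{k-1}^2}{N_k}\le\frac{666\gamma^2}n+\frac{O(1)}D\int_0^\gamma s\,r(s)\,ds\le V.$$

**Smoothing.** Convolve all the losses with one symmetric mollifier of small radius. This preserves convexity and the variation bound. It does not decrease any value, and it leaves the affine pieces used above unchanged. The gradients are bounded and Lipschitz, and $\ell$ is positive and uniformly continuous on bounded sets. The slack in (9) therefore gives Assumption 1 once the radius is small enough. $\square$

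**The reference run.** Fix a learner. Give each of the $K+2$ directions its own block of $m$ coordinates, filled with independent random signs divided by $\sqrt m$. Run the learner on $F_1,\dots,F_{T_0}$, and call its decisions $x_t$.

Let $\mathcal H$ be the event that $|\langle\xi_*,x_t\rangle|\le R/128$ for all $t\le T_0$, and that $|\langle\xi_k,x_t\rangle|\le R/128$ whenever $t$ precedes $I_k$. In each of these conditions the direction is independent of $x_t$. Hoeffding's inequality and a union bound give $\Pr(\mathcal H)\ge0.95$ with $m=O(\log2n)$. The dimension is thus $O(\log^22n)$.

Put

$$z_t^k=\langle\xi_k+\xi_*,x_t\rangle,\qquad\phi_t^k=\max\Big\{R/32,\ \max_{s<t}(z_s^k+\rho_s)\Big\}.$$

Call $(t,k)$ a *jump* if $t\in I_k$ and $z_t^k\ge\phi_t^k+3\delta$.

On $\mathcal H$, (7) shows that $\phi^k=R/32$ at the start of $I_k$. Each round of $I_k$ without a jump for $k$ raises $\phi^k$ by at most $3\delta+\rho_t$. Consequently, for every $t\in I_k$ before the first jump,

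$$z_t^k\le\phi_{t+1}^k\le\frac R{32}+9n\delta+\frac R{32}<\frac R{10},\qquad\langle\xi_k,x_t\rangle\le\frac R8.\tag{10}$$

We compare the learner with $u$, using the same randomness in all runs. By Properties 2 and 3, its regret on every instance is always at least $-36n\gamma R$, and rounds after $T_0$ contribute non-negatively.

**Case 1: with probability at least $0.9$, $\mathcal H$ holds and there is no jump.** On this event, (10) and Property 1 show inductively that the run on instance $(K,R)$ equals the reference run through round $T_0$. The learner's loss is at least $-3\gamma R/8$ in each of these rounds. Its regret is thus at least $9n\gamma R-9n\gamma R/8\ge7n\gamma R$. The expected regret is at least $(6.3-3.6)n\gamma R\ge n\gamma R$.

**Case 2: with probability at least $0.05$, $\mathcal H$ holds and there is a jump.** Let $(t,k)$ be an earliest jump, and choose a multiple $a$ of $\delta$ in $(\phi_t^k+\delta,\phi_t^k+2\delta]$. Then $a\in[R/32,R]$. By (10) and the definition of $\phi_t^k$, Property 1 applies in every round before $t$. On instance $(k,a)$, the learner therefore plays the same $x_t$, which satisfies $z_t^k\ge a+\delta$.

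There are at most $300n^2$ possible pairs $(k,a)$. Some fixed pair thus arises with probability at least $1/(6000n^2)$. By Property 2, the expected regret on that instance is at least

$$\frac{3(H-\gamma)\delta}{6000n^2}-36n\gamma R\ge n\gamma R .$$

One of the two cases holds. Hence, for some fixed choice of directions, an admissible sequence forces expected regret at least $n\gamma R=\Omega(D\sqrt V\,n^{3/2})$. $\square$

### C.2 Proof of Theorem 3

Replacing $f_t(x)$ by $f_t(Dx)/D$ preserves $V$, replaces $\ell$ by $D\ell$, and divides regret by $D$. We may therefore take $D=1$. Set

$$\tau=\min\{\tfrac14,\tfrac1{\ell(1)}\},\quad\kappa=\tfrac8\tau,\quad m=\lceil\log_2(4\kappa)\rceil,\quad N=\lceil\tfrac{16}{\tau^2}\rceil+1,\quad B=2+N(m+1),$$

$$\beta=\tfrac\tau{100},\quad\epsilon=\tfrac\beta{384B},\quad G=\tfrac{8\kappa}\epsilon,\quad\mu=\min\{\tfrac1{2\ell(2G)},\tfrac1{\sqrt V}\},\quad\eta=\tfrac{\beta\mu}{3B}.$$

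Below, $C$ denotes quantities bounded by universal polynomials in $1/\tau$.

Let $\omega_j$ be the sum of $v_t$ over blocks $j-1$ and $j$. Any two gradient fields from these blocks differ by at most $\omega_j$, and $\sum_j\omega_j^2\le4BV$. When discussing block $j$, we write $y=y_{j-1}$, $\omega=\omega_j$ and $b=\kappa(1+\omega)$.

For a steep block with $x^j=x(\lambda)$, put $d_j=\lambda/\mu$. For a flat block, put $d_j=\|x^j-y\|/\mu$. Put $d_1=0$.

**Lemma 3.** If block $j$ is steep, the trial kept for it has the following properties.

1. $\langle g^i,y-z\rangle\ge\frac\tau2\|g^i\|-2b$ for all $i$.
2. The answer at $x^j$ has norm at most $d_j+b$.
3. $b\le\epsilon d_j+2\kappa\omega$.

*Proof.* **Part 1.** Let $u^*=u_s$ for a round $s$ of block $j-1$. By Lemma 5(b), every answer $g$ at a point $x$ satisfies

$$\langle g,x-u^*\rangle\ge\tau\|g\|-2(1+\omega).$$

If $g$ is bad and $\|g\|>b$, then $\langle g,z-u^*\rangle\ge\tau\|g\|/4$. The update, which has length $\tau/4$ before projection, then lowers $\|z-u^*\|^2$ by at least $\tau^2/16$. This cannot happen in all $N$ trials, so the least score is at most $b$.

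Each $g^i$ therefore either has norm at most $b$ or satisfies $(1-\lambda_i)\langle g^i,y-z\rangle\ge\frac\tau2\|g^i\|>0$. Both alternatives imply the claim.

**Part 2.** By Step 4, it suffices to prove $\|g^0\|\le\lambda_0/\mu+b$. Suppose $\|g^0\|>b$. Then $g^0$ is not bad, so $\lambda_0<1$. It follows that $\|\bar x-y\|\le\tau\lambda_0/8$ and $\kappa\|\bar g\|\le\lambda_0/\mu$. Monotonicity of the gradient gives

$$\tfrac\tau4\lambda_0\|g^0\|\le\langle g^0,\bar x-x(\lambda_0)\rangle\le2\lambda_0(\|\bar g\|+\omega).$$

Hence $\|g^0\|\le\kappa(\|\bar g\|+\omega)\le\lambda_0/\mu+b$.

**Part 3.** Suppose $d_j+b\le G/4$. The answer at $x^j$ then has norm at most $G/4$, and $\|x^j-y\|\le\mu G/4$. By Lemma 4, the answer at $y$ has norm at most $G/2+\omega\le G$. This contradicts steepness.

Thus $d_j+\kappa+\kappa\omega>2\kappa/\epsilon$. This gives $\kappa\le\epsilon(d_j+\kappa\omega)$, and the claim follows. $\square$

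**A bound for each round.** Let $\theta_t=\theta$ in a round that uses a probe, and $\theta_t=0$ otherwise. Put $q_t=\|g_t\|+\theta_t\|g_t'\|\ge\|\hat g_t\|$, omitting terms with $\theta_t=0$. We claim that for $t$ in block $j$ and $u\in\mathcal X$,

$$f_t(x^j)-f_t(u)\le\langle\hat g_t,y-u\rangle+\mu\big(-\beta q_t^2+6\epsilon d_j^2+C\omega^2\big).\tag{11}$$

In block $1$, this holds because $x^1=y_0$ and $q_t\le\omega_1$.

*Steep blocks.* By convexity,

$$f_t(x^j)-f_t(u)\le(1-\theta_t)\langle g_t,x^j-u\rangle+\theta_t\big(\langle g_t,x^j-x'\rangle+\langle g_t',x'-u\rangle\big).$$

Since $x^j=x(\lambda)$ and $x'=x(\lambda/2)$, the right side equals

$$\langle\hat g_t,y-u\rangle-\lambda\big\langle(1-\tfrac{\theta_t}2)g_t+\tfrac{\theta_t}2g_t',\ y-z\big\rangle .$$

By Lemma 3(1), both $g_t$ and $g_t'$ satisfy $\langle g,y-z\rangle\ge\frac\tau2\|g\|-3b$. The expression is therefore at most

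$$\langle\hat g_t,y-u\rangle+\mu\big(-\tfrac\tau4d_jq_t+3d_jb\big).$$

Lemma 3(2) and the choice of $\theta$ give $q_t\le2d_j+2b$, so $d_jq_t\ge q_t^2/4-b^2$. Lemma 3(3) gives $3d_jb+b^2\le6\epsilon d_j^2+17\kappa^2\omega^2/\epsilon$. This proves (11).

*Flat blocks.* Let $f$ be the loss that answered the query at $y$. Write $p=(y-x^j)/\mu=\nabla f(y)+\nu$ with $\nu\in\mathcal N(x^j)$. Then $d_j=\|p\|\le G$ and $\langle\nu,p\rangle\le0$.

Lemma 4 gives $\|\nabla f(x^j)-\nabla f(y)\|\le d_j/2$, so $\|g_t+\nu-p\|\le d_j/2+\omega$. Together with Lemma 5(a), this yields

$$\langle g_t,p\rangle\ge d_j^2/2-\omega d_j,\qquad q_t\le6d_j+4\omega.\tag{12}$$

Hence $\langle g_t,p\rangle\ge q_t^2/288-2\omega^2$. Convexity gives $f_t(x^j)-f_t(u)\le\langle g_t,y-u\rangle-\mu\langle g_t,p\rangle$, and (11) follows.

**Bounding the displacements.** Let $Q_j^2$ be the sum of $q_t^2$ over block $j$, with $Q_0=0$. In a flat block, (12) gives $d_j\le2(Q_j+\omega_j)$. The same holds in a block with a probe, because its first round has $q_t\ge d_j/2-\omega_j$.

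In a steep block without a probe, $\lambda=\lambda_m$. Since $\|y_{j-1}-y_{j-2}\|\le\eta\sqrt B\,Q_{j-2}\le\mu Q_{j-2}$,

$$4d_j\le\|x^{j-1}-y_{j-1}\|/\mu+\|\bar g\|+1\le d_{j-1}+Q_{j-2}+Q_{j-1}+1 .$$

Lemma 3(3) gives $1\le d_j+2\kappa\omega_j$. For every $j\ge2$, we therefore have

$$d_j\le\tfrac13(d_{j-1}+Q_{j-1}+Q_{j-2})+2Q_j+\kappa\omega_j .$$

Taking Euclidean norms of these sequences yields

$$\sum_jd_j^2\le32\sum_jQ_j^2+5\kappa^2\sum_j\omega_j^2.\tag{13}$$

**Summing.** Let $\Sigma_j$ be the sum of $\hat g_t$ over block $j$, so that $\|\Sigma_j\|\le\sqrt B\,Q_j$. Put $\Sigma_0=0$. The projected gradient inequality gives

$$\sum_j\langle\Sigma_j,y_{j-1}-u\rangle\le\frac1{2\eta}+\frac\eta2\sum_j\|\Sigma_j\|^2+\eta\sum_j\|\Sigma_j\|\|\Sigma_{j-1}\|\le\frac1{2\eta}+\frac{\beta\mu}2\sum_jQ_j^2 .$$

Now sum (11) and apply (13). Since $6\epsilon B\cdot32=\beta/2$, the terms in $\sum_jQ_j^2$ cancel. What remains is

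$$\mathrm{Reg}_T\le C(1/\mu+\mu V)\le C\big(\ell(2G)+\sqrt V\big).$$

**The converse.** We use the usual random-sign argument. On $[-D/2,D/2]$, take a convex $C^2$ function $\chi$ that equals $x$ for $x\ge-D/8$ and is constant for $x\le-D/4$. Let $f_t(x)=\sqrt{V/(4T)}\,\chi(s_tx)$, with independent random signs $s_t$.

These losses are admissible for large $T$. Since $\chi(x)\ge x$, every learner has non-negative expected loss. The better of the points $\pm D/8$ has expected total loss $-\Omega(D\sqrt V)$. $\square$

## D Omitted Details for Section 4

### D.1 Proof of Corollary 1

**Part 1.** By Theorem 1, it suffices to show that $\Psi$ is unbounded. If $D\ell(s)\ge s$ for all large $s$, this follows from $J=\infty$. Otherwise $\Lambda(g)\le2g$ for arbitrarily large $g$, and at these points $\Psi(g)\ge g^3/(3\Lambda(g))\ge g^2/6$.

**Part 2.** We have $s\le\ell(s)\int_0^sdu/\ell(u)\le D\ell(s)$, so $\Psi(\infty)\ge J/(2D)$. Theorem 1 gives the first claim.

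For the second, Fubini's theorem gives $\int_0^\infty s\int_s^\infty\ell(u)^{-1}\,du\,ds=J/2$. Thus (3) holds for every $n$. Apply Theorem 2 with $n=\lfloor T/3\rfloor$, and use (2) for the upper bound. $\square$

### D.2 Proof of Corollary 2

**Upper bounds.** The definition of $\Gamma$ gives $\Gamma^3\le3C_0V\Lambda(\Gamma)$, and the regret is at most $4D\Lambda(\Gamma)$.

For $\ell(s)=L_0+L_1s$, put $k=1+L_1D$, so that $\Lambda(s)=L_0D+ks$. Either $k\Gamma\le L_0D$ or $\Gamma^2\le6C_0Vk$. Hence $\Lambda(\Gamma)=O(L_0D+k^{3/2}\sqrt V)$.

For power links, $\Lambda(s)\le3Ds^p$ when $s,D\ge1$. If $p<3$, this gives $\Gamma^{3-p}\le9C_0DV$. If $p=3$, it gives $C_0V=\Psi(\Gamma)\ge(\log\Gamma)/(3D)$. In both cases the regret is at most $12D^2\Gamma^p$.

**Lower bounds.** We choose $n$ in Theorem 2. For $p>1$, the quantity $r(0)$ is bounded by a constant depending only on $p$, so the first condition in (3) holds for large $D$.

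- If $1<p<3$, then $r(s)\le s^{1-p}/(p-1)$. For a suitable $c_p>0$, condition (3) holds whenever $n\le n_*=(c_pDV)^{2/(3-p)}/V$. We have $n_*\ge1$ for large $D$. Take $n=\min\{\lfloor n_*\rfloor,\lfloor T/3\rfloor\}$ and note that $D\sqrt V\,n_*^{3/2}=\Theta(D^2(DV)^{p/(3-p)})$. With (2), this also proves the finite-horizon claim.
- If $p=3$, then $\int_0^gs\,r(s)\,ds\le1+\frac12\log g$ for $g\ge1$. Take $n=\lfloor e^{cDV}/V\rfloor$, which is $e^{\Omega(DV)}$ for large $D$.
- If $p>3$, apply Corollary 1.
- If $p=1$ and $n\le D$, then $r(s)\le\log(1+n^5\sqrt V)\le6\log(DV)$. Take $n=\lfloor cD/(6\log(DV))\rfloor$. $\square$

## E Supporting Lemmas

The first lemma is a form of the local smoothness property of Li et al. [2023].

**Lemma 4.** Let $f$ satisfy Assumption 1, and let $x,x'\in\mathcal X$ with $\|\nabla f(x)\|\le G$ and $\|x'-x\|\le G/\ell(2G)$. Then $\|\nabla f(x')\|\le2G$, and $a=\nabla f(x')-\nabla f(x)$ satisfies $\|a\|^2\le\ell(2G)\langle a,x'-x\rangle$.

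*Proof.* The case $G=0$ is trivial. Otherwise, move along the segment from $x$ to $x'$. Until the gradient norm reaches $2G$, the Hessian has norm at most $\ell(2G)$, so reaching that level takes distance at least $G/\ell(2G)$. Both bounds therefore hold on the whole segment.

Thus $a=M(x'-x)$, where the averaged Hessian satisfies $0\preceq M\preceq\ell(2G)I$. The claim follows from $M^2\preceq\ell(2G)M$. $\square$

**Lemma 5.** Let $f$ satisfy Assumptions 1 and 2 with minimizer $u$. Let $x\in\mathcal X$ and $g=\nabla f(x)$.

(a) For every $\nu\in\mathcal N(x)$, we have $\|g\|\le4\|g+\nu\|$.

(b) With $\tau=\min\{D/4,1/\ell(1)\}$, we have $\langle g,x-u\rangle\ge\tau\|g\|-\tau$.

*Proof.* (a) The ball of radius $D/4$ around $u$ lies in $\mathcal X$, so $\|x-u\|\le3D/4$. Since $\langle g,x-u\rangle\ge0$,

$$\tfrac D4\|\nu\|\le\langle\nu,x-u\rangle\le\langle g+\nu,x-u\rangle\le\tfrac{3D}4\|g+\nu\| .$$

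Now apply the triangle inequality.

(b) As in Lemma 4, the gradient needs distance at least $1/\ell(1)$ to grow from $0$ to $1$. Hence $f\le f(u)+\tau\le f(x)+\tau$ on the ball of radius $\tau$ around $u$. If $g\ne0$, convexity at the point $u+\tau g/\|g\|$ gives $\langle g,u-x\rangle+\tau\|g\|\le\tau$. The case $g=0$ is immediate. $\square$
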